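\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}
\title{The Sharp Sample Complexity of Compressed Counting,\\ in One Pass and in Many}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compressed Counting (CC) estimates the $\alpha$th frequency moment of a non-negative data stream from $k$ linear projections. For $\Delta=1-\alpha$ much smaller than the relative error $\epsilon$, Li \cite{Li09} showed that $k\approx\log(1/\delta)/\log(\epsilon/\Delta)$ suffices for failure probability $\delta$. We determine how far this can be reduced by any choice of projections and estimator.

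Let $\nu=2\epsilon/((1-\epsilon)\Delta)$. In one pass, the optimal failure probability is $(\nu+O(\log\nu))^{-k}$, up to a single factor of $2$. For example, when $\epsilon=10^{-3}$, $\delta=10^{-10}$ and $\Delta=10^{-5}$, five projections are necessary and sufficient. In $r$ passes, a bisection algorithm improves the failure probability to
\[
\left(\frac{\Theta(1)}{\nu\min\{r,k,\nu\}}\right)^k,
\]
and we prove a matching lower bound for every $r$ and $k$. Thus extra passes can asymptotically halve the sample size, and can do no more. The same saving is possible in one pass if the algorithm may decline to answer with probability $10^{-k}$.
\end{abstract}

\section{Introduction}

A Turnstile stream is a sequence of real updates $A[i_t]\leftarrow A[i_t]+I_t$ to a vector $A\in\mathbb{R}^D$ that is too long to store. In the \emph{strict-Turnstile} model the entries are non-negative. We study the estimation of
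\[
F=F_{(\alpha)}=\sum_{i=1}^D A[i]^\alpha,\qquad \alpha=1-\Delta<1,\qquad A\ne0.
\]
An inner product with $A$ can be maintained in one counter during a pass over the stream. The \emph{sample complexity} is the number of such projections needed for relative error $\epsilon$ with probability $1-\delta$.

\subsection{Entropy}

Small values of $\Delta$ matter because the R\'enyi entropy
$H_\alpha=\Delta^{-1}\log(F_{(\alpha)}/F_{(1)}^\alpha)$
tends to the Shannon entropy as $\Delta\to0$. The sum $F_{(1)}$ costs one projection. Up to that one projection, our problem is the same as estimating $H_\alpha$ with additive error $\frac1{2\Delta}\log\frac{1+\epsilon}{1-\epsilon}$.

\subsection{Previous Algorithms and Lower Bounds}

Symmetric stable projections \cite{Indyk} use $O(\epsilon^{-2}\log(1/\delta))$ samples. CC \cite{CC} replaces them by maximally skewed ones. For fixed $\epsilon$ and $\Delta\to0$, the main theorem of \cite{Li09} bounds the right tail of the \emph{sample minimum} estimator by about $(\Delta/\log(1+\epsilon))^k$. Later, \cite{Li10,LZ} averaged a negative power of the samples and obtained $O(\Delta^2\epsilon^{-2}\log(1/\delta))$ for $\epsilon\le\Delta$, along with implicit Chernoff bounds for other $\epsilon$. The limit $\Delta=0$ was treated in \cite{Clifford}, and \cite{JW} reduced the number of bits for insertion-only streams.

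The lower bound of $\Omega(\epsilon^{-2}\log(1/\delta))$ projections in \cite{GW} concerns signed vectors and $1\le\alpha<2$. The strict-Turnstile space bounds of \cite{KNW} decay as $\alpha\to1$. Neither settles the regime $\Delta\ll\epsilon$ of \cite{Li09}. Adaptive projections are known to help in sparse recovery \cite{IPW}; we know of no published analysis of them for CC.

This study settles that regime, including the leading constant of the sample complexity, for every number of passes. The lower bounds borrow three ideas: the analysis of linear programs with exponential costs by Dyer, Frieze and McDiarmid \cite{DFM}, the logarithmic barrier of interior-point methods, and the device of tracking the volume of a convex body as segments are added and removed, which is inspired by Reis and Rothvoss \cite{RR}. We prove the versions that we need.

\section{The Proposed Algorithms and Main Theoretical Results}

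Throughout, $0<\epsilon\le1/2$ and
\[
\kappa=\frac{1+\epsilon}{1-\epsilon},\qquad
\nu=\frac{\kappa-1}{\Delta}\ge100,\qquad
\ell=\frac{\log\kappa}{\Delta}.
\]
Hence $\kappa\le3$, $\Delta\le2/\nu$ and $\nu/2\le\ell\le\nu$. The letter $C$ denotes absolute constants, which may change from line to line and are not optimized.

An \emph{$r$-pass scheme of size $k$} chooses a batch of vectors in each pass and learns their inner products with $A$. It uses at most $k$ vectors in total. Each batch, and the output $\hat F$, may be any Borel function of a random seed and the earlier results. The output is \emph{correct} if $|\hat F-F|\le\epsilon F$. Define
\[
\delta_r(k)=\sup_D\ \inf_{\text{schemes}}\ \sup_{A\in\mathbb{R}_+^D\setminus\{0\}}\Pr(\hat F\text{ is not correct}).
\]
As in \cite{Li09}, the guarantee must hold for every $D$, and we count real-valued projections. We make no claim about bits of storage.

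\paragraph{One pass.}
CC computes $x_j=\sum_iZ_{ij}A[i]$ for $j\le k$, where the $Z_{ij}$ are independent copies of the positive stable variable $Z$ with $\E e^{-uZ}=e^{-u^\alpha}$. We use the estimator of \cite{Li10,LZ} with a different normalization:
\begin{equation}\label{est}
\hat F=(1-\epsilon)\left(\frac{\nu}{\bar\eta}\right)^{\Delta},\qquad
\bar\eta=\frac1k\sum_{j=1}^k\eta_j,\qquad \eta_j=\Delta x_j^{-\alpha/\Delta}.
\end{equation}
The factor $1-\epsilon$ assigns almost all of the error tolerance to the heavy right tail.

\begin{theorem}\label{one}
For every $k\ge1$,
\[
\tfrac12\,(\nu+2\kappa\log\nu)^{-k}\ \le\ \delta_1(k)\ \le\ (\nu-5\kappa\log\nu-3)^{-k}.
\]
The upper bound is attained by CC with the estimator (\ref{est}).
\end{theorem}

The bound of \cite{Li09} is about $(2/\nu)^k$ for small $\epsilon$. Theorem \ref{one} removes the factor $2^k$ and shows that the resulting base $1/\nu$ is asymptotically optimal among all linear sketches. For $\epsilon=10^{-3}$, $\delta=10^{-10}$ and $\Delta=10^{-5}$, the bound of \cite{Li09} asks for $k\ge5.1$. Theorem \ref{one} gives $\delta_1(5)<10^{-11}$ and $\delta_1(4)>2\cdot10^{-10}$, so the optimal size is exactly $5$.

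\paragraph{Several passes.}
Let $S_1,\dots,S_D$ be independent stable subordinators on $[0,1]$ with $S_i(1)\sim Z$. Write $S_i(I)$ for the increment over an interval $I$, and put
\[
X(I)=\sum_iS_i(I)A[i],\qquad \eta(I)=\Delta\left(X(I)^\alpha/|I|\right)^{-1/\Delta}.
\]
A \emph{chain of length $q$} takes one projection in each of $q$ passes. It first measures $X(I_1)$, where $I_1=[0,1]$. In pass $j\ge2$ it measures $X$ on the left half of $I_{j-1}$, obtains the right half by subtraction, and lets $I_j$ be the half with the smaller value. It returns $\max_{j\le q}\eta(I_j)$.

Let $\rho=\min\{r,k,\lfloor\nu\rfloor\}$. The algorithm runs $\lceil k/\rho\rceil$ independent chains in parallel. Their lengths sum to $k$ and are as equal as possible, so they lie in $[\rho/2,\rho]$. It outputs (\ref{est}), where $\bar\eta$ is now the sum of the returned values divided by $k$.

\begin{theorem}\label{many}
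For all $r,k\ge1$,
\[
\left(\frac{1}{C\nu\min\{r,k,\nu\}}\right)^k\le\delta_r(k)\le\left(\frac{C}{\nu\min\{r,k,\nu\}}\right)^k .
\]
The upper bound is attained by the bisection algorithm.
\end{theorem}

In particular, let $\nu\to\infty$ and $r=\lfloor\nu^\gamma\rfloor$, and suppose $\log(1/\delta)\ge\nu\log\nu$. The optimal sample size is then
\[
k=\frac{\log(1/\delta)}{(1+\min\{\gamma,1\})\log\nu+O(1)}.
\]

\paragraph{One pass with abstention.}
Samples that lie close together are especially unlikely to be all too large. Let CC report (\ref{est}) if
\begin{equation}\label{test}
\prod_{j=2}^k\big(1+|\log(\eta_j/\eta_{j-1})|\big)\le C_0^k,
\end{equation}
and let it abstain otherwise. An abstention is counted as neither correct nor wrong.

\begin{theorem}\label{abstain}
For a suitable absolute constant $C_0$, this algorithm abstains with probability at most $10^{-k}$ and reports a wrong answer with probability at most $C^k\nu^{1-2k}$.

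Conversely, let $D$ be sufficiently large in terms of $\alpha,\epsilon,k$. Every scheme of size $k$, with any number of passes, that is correct with probability at least $1/2$ on each input is wrong with probability at least $\frac13(2\nu)^{-2k}$ on some input.
\end{theorem}

\section{Preparation for the Proofs}

\subsection{The Skewed Stable Distribution}

We use Kanter's representation \cite{Kanter}, as does \cite{Li09}:
\[
Z=\left(\frac{g(V)}{W}\right)^{\Delta/\alpha},\qquad
g(\varphi)=\frac{(\sin\alpha\varphi)^{\alpha/\Delta}\sin\Delta\varphi}{(\sin\varphi)^{1/\Delta}},
\]
where $V$ is uniform on $(0,\pi)$ and $W$ is an independent standard exponential. Put
\[
U=1-V/\pi,\quad \Gamma=\log(g(V)/\Delta),\quad Y=\Delta Z^{-\alpha/\Delta}=We^{-\Gamma},\quad L=-\log Y.
\]

\begin{lemma}\label{stable}
We have $-1\le\Gamma\le\log\frac1U+\frac1\Delta\log(1+\frac\Delta U)\le\frac2U$. The density $\phi$ of $L$ is at most $1$, and $\phi(x)\le35/x^2$ for $x>0$.
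\end{lemma}

The proof is in Appendix \ref{appA}. In particular $Y\le eW$, so $\E e^{Y/(2e)}\le2$.

By stability, $F^{1/\Delta}\eta_j$ has the law of $Y$, and so does $F^{1/\Delta}\eta(I)$ for each fixed $I$. Let $\bar Y=F^{1/\Delta}\bar\eta$. The estimator (\ref{est}) is correct exactly when $\nu e^{-\ell}\le\bar Y\le\nu$. With $\tau=e^\ell/\nu^2$,
\begin{equation}\label{chernoff}
1\{\bar Y>\nu\}\le(4\nu^2)^{-k}e^{k\bar Y/(2e)},\qquad
1\{\bar Y<\nu e^{-\ell}\}\le e^{k/\nu}e^{-\tau k\bar Y}.
\end{equation}
The first inequality uses $e^{\nu/(2e)}\ge4\nu^2$.

\subsection{Two Pairs of Hard Inputs}

Let $\lambda_1,\dots,\lambda_D$ be independent standard exponentials. Given $\lambda$, let $s_i$ be independent exponentials with rates $\lambda_i$. Then $\Pr(s_i>x)=1/(1+x)$. Put $t=\nu+2\kappa\log\nu$ and $\theta=t-1$, and note that $t+2\le2\nu$. With reciprocals taken coordinatewise, the two pairs are
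\[
\text{(a)}\ \ A^0=\one+s,\ \ A^1=A^0+\theta\one;\qquad
\text{(b)}\ \ A^0=1/\lambda,\ \ A^1=A^0+t\one .
\]
We write $\Pr_0$ and $\Pr_1$ for probabilities under the inputs $A^0$ and $A^1$.

\begin{lemma}\label{gap}
There is a number $m$ such that, for either pair and with probability tending to $1$ as $D\to\infty$, every correct answer for $A^0$ is below $mD$ and every correct answer for $A^1$ is above $mD$.
\end{lemma}

\noindent\textbf{Proof:}
We have $\E(1+s_1)^\alpha=1/\Delta$ and $\E\lambda_1^{-\alpha}=\Delta^{-1}\E\lambda_1^\Delta\le1/\Delta$. Both $s_1$ and $1/\lambda_1$ exceed $x$ with probability at least $1/(t+x)$. Therefore
\[
\E A^1[1]^\alpha\ge t^\alpha+\alpha\int_0^\infty\frac{dx}{(t+x)^{1+\Delta}}
=\frac{1+\Delta(t-1)}{\Delta t^\Delta}
\ge\frac\kappa\Delta\cdot\frac{1+\Delta(2\log\nu-1)}{1+1.1\Delta\log(2\nu)}>\frac\kappa\Delta,
\]
where we used $\Delta\log(2\nu)\le0.11$. Apply the law of large numbers. $\Box$

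\medskip
Let $S$ be the event that the scheme reports a value above $mD$. A scheme with failure probability $\delta$ has $\Pr_0(S)+\Pr_1(S^c)\le2\delta+o(1)$. To bound this sum from below we may fix the seed. By Gram--Schmidt and padding, we may also assume that the scheme uses exactly $k$ orthonormal vectors, in at most $\min\{r,k\}$ nonempty batches.

\subsection{Linear Programs with Random Costs}

Fix a $D\times k$ matrix $R$ with orthonormal columns, range $\cV$ and rows $v_i$. Put $\mu=R^{\top}\one$ and $\cZ=R^{\top}[-1,1]^D$. For positive costs $G\in\mathbb{R}^D$, let
\[
z(G,w)=\min\{\langle G,c\rangle:\ c\ge0,\ R^{\top}c=w\}.
\]
If $G$ avoids a finite union of hyperplanes, then for every feasible $w$ the minimizer $c(G,w)$ is unique and has at most $k$ nonzero entries. By duality, a feasible $c$ is optimal if and only if some $a\in\cV$ satisfies $a\le G$, with equality on $\supp c$.

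Call $w$ \emph{generic} if it is not spanned by fewer than $k$ rows. Then $B=\supp c(G,w)$ indexes a basis, and $a$ is the unique vector of $\cV$ that agrees with $G$ on $B$. Put $N=\sum_i(a_i)_+$. The next lemma follows the method of \cite{DFM}.

\begin{lemma}\label{lp}
Let $G$ have independent standard exponential entries, and let $w$ be feasible and generic. Then $\E e^{-uN}=(1+u)^{-k}$ for $u\ge0$, and for any positive $b_1,\dots,b_D$,
\begin{equation}\label{hazard}
\E\Big[\prod_{j\in B}(1+G_j/b_j)\exp\Big(-\sum_i\frac{(a_i)_+^2}{2b_i}\Big)\Big]=1 .
\end{equation}
Moreover, $\E e^{-uz(G,\mu)}\ge(1+u)^{-k}$.
\end{lemma}

\noindent\textbf{Proof:}
Consider independent costs with $\Pr(G_i>x)=e^{-H_i(x)}$. A feasible basis $B$ is optimal exactly when $G_i\ge a_i$ for $i\notin B$, and $a$ depends only on $(B,G_B)$. So $(B,G_B)$ has density
$\prod_{j\in B}H_j'(G_j)\exp(-\sum_iH_i(a_i))$
on feasible bases. For exponential costs this is $e^{-N}$. The two identities say that the total mass is also $1$ for $H_i(x)=(1+u)x_+$ and for $H_i(x)=x_++x_+^2/(2b_i)$.

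If $w=R^\top x$ is generic and $0<x\le\one$, then $z(G,w)=\langle a,x\rangle\le N$. Let $x\to\one$. The function $z(G,\cdot)$ is finite and convex near $\mu$, hence continuous there. $\Box$

\subsection{Density Functions of Projected Data}\label{dens}

Each hard input has a density $f$ bounded by a multiple of $\prod_i(1+x_i^2)^{-1}$. We take $f$ upper semicontinuous for pair (a) and continuous for pair (b). The projection $R^\top A$ has density
\[
f_R(y)=\int_{\cV^\perp}f(Ry+x)\,dx .
\]
The bound on $f$ is integrable on every subspace and changes by a bounded factor under bounded translations. So $f_R$ inherits upper semicontinuity, or continuity, from $f$. It follows that if a continuous function is at most $f_R$ almost everywhere, then it is at most $f_R$ everywhere.

For a deterministic scheme, the list $y\in\mathbb{R}^k$ of results, or \emph{transcript}, determines the matrix $R(y)$ that was used. Applying Fubini's theorem to one projection at a time shows that the transcript has density $y\mapsto f_{R(y)}(y)$. Thus pointwise bounds for fixed matrices apply to adaptive schemes. We use two such bounds, proved in Appendices \ref{appB} and \ref{appC}. In both, $h\ge0$ is any Borel function.

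\begin{lemma}\label{shift}
$\E h(R^\top(1/\lambda)+t\mu)\le(t+2)^{2k}\,\E h(R^\top(1/\lambda))$.
\end{lemma}

\begin{lemma}\label{smooth}
Let $w$ be independent of $s$ and uniform on $2\mu+\cZ$, or uniform on $3\mu+\cZ$. Then
$\E h(R^\top s+\theta w)\le(C\theta)^k\,\E h(R^\top s)$.
\end{lemma}

\section{Proofs of Theorems \ref{one}, \ref{many} and \ref{abstain}}

We prove Theorem \ref{many} last, because it uses the lower bound of Theorem \ref{abstain}.

\subsection{Proof of Theorem \ref{one}}

\emph{Upper bound.} By (\ref{chernoff}), $\Pr(\bar Y>\nu)\le\nu^{-2k}$. Let $n=\nu-5\kappa\log\nu$. If $1/U\le n$, then $1+\Delta/U\le\kappa(1-5\Delta\log\nu)$, and Lemma \ref{stable} gives $\Gamma\le\ell-4\log\nu$. Hence
\[
\E e^{-\tau Y}=\E\frac1{1+\tau e^{-\Gamma}}\le\frac1n+\frac1{\nu^2}.
\]
By (\ref{chernoff}), the total failure probability is at most
\[
\left[e^{1/\nu}\Big(\frac1n+\frac1{\nu^2}\Big)+\frac1{\nu^2}\right]^k
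\le\left[\frac{n+2}{n(n-1)}\right]^k\le(n-3)^{-k}.
\]

\emph{Lower bound.} Use pair (a). The matrix $R$ is fixed. Condition on $\lambda$, and let $c=c(\lambda,\mu)$ and $z=z(\lambda,\mu)$. The event $\{s\ge\theta c\}$ has probability $e^{-\theta z}$. Given this event, $s$ has the law of $s+\theta c$, because exponentials are memoryless. Since $R^\top c=R^\top\one$,
\[
\Pr_0(S\mid\lambda)\ge e^{-\theta z}\,\Pr_1(S\mid\lambda).
\]
Add $\Pr_1(S^c\mid\lambda)$ and average over $\lambda$. Lemma \ref{lp} gives
\[
\Pr_0(S)+\Pr_1(S^c)\ge\E e^{-\theta z}\ge(1+\theta)^{-k}=t^{-k}.
\]
Letting $D\to\infty$ yields $2\delta_1(k)\ge t^{-k}$. $\Box$

\subsection{Proof of Theorem \ref{abstain}}

\emph{Upper bound.} Let $L_j=-\log(F^{1/\Delta}\eta_j)$. The product in (\ref{test}) is at most $\prod_j(1+|L_j|)^2$. Since $|L|\le2/U+|\log W|$, we have $\E(1+|L|)^{1/2}\le C$. Markov's inequality for the fourth root of the product bounds the abstention probability by $10^{-k}$, if $C_0$ is large enough.

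As before, $\Pr(\bar Y>\nu)\le\nu^{-2k}$. Put $\tilde\phi(x)=\phi(x)\exp(-\tau e^{-x})$. This is at most $35/x^2$ for $x\ge\ell/2$, and at most $\phi(x)/\nu^2$ otherwise. So $\sup\tilde\phi\le C/\nu^2$ and $\int\tilde\phi\le C/\nu$. The differences $d_j=L_j-L_{j-1}$ that pass (\ref{test}) form a set of volume at most
$C_0^{2k}\int\prod_{j\ge2}(1+|d_j|)^{-2}\le C^k$.
By (\ref{chernoff}), integrating over $(L_1,d_2,\dots,d_k)$,
\[
\Pr\big(\bar Y<\nu e^{-\ell}\text{ and (\ref{test}) holds}\big)\le e^{k/\nu}\,\frac C\nu\Big(\frac C{\nu^2}\Big)^{k-1}C^k .
\]

\emph{Lower bound.} Use pair (b). By Lemma \ref{shift} and Section \ref{dens}, the transcript densities satisfy $f^1_{R(y)}(y)\le(t+2)^{2k}f^0_{R(y)}(y)$ for all $y$. Thus $\Pr_0(S)\ge(2\nu)^{-2k}\Pr_1(S)$ for each seed, and hence on average over seeds. By Lemma \ref{gap}, $\Pr_1(S)\ge\frac12-o(1)$, and the probability of a wrong answer on $A^0$ is at least $\Pr_0(S)-o(1)$. $\Box$

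\subsection{Proof of Theorem \ref{many}}

\emph{Upper bound.} Consider one chain of length $q\le\nu$. Put
\[
\Lambda(u)=\frac\alpha\Delta\log u-\log\Delta,\qquad
u_j=\frac{X(I_j)}{(F|I_j|)^{1/\alpha}},\qquad L_j=\Lambda(u_j).
\]
The chain returns $F^{-1/\Delta}M$, where $M=\max_je^{-L_j}$. Let $b=\ell/2\ge\nu/4$. We claim that
\begin{equation}\label{chain}
\Pr(L_1,\dots,L_q\ge b)\le\big(C/(\nu q)\big)^q .
\end{equation}

Fix one of the $2^{q-1}$ possible nested sequences of intervals. Define $u_j$ along it, and define $u_j'$ in the same way for the sibling of $I_j$. Then $u_2',\dots,u_q',u_q$ are independent copies of $Z$, and $u_j+u_j'=2^{1/\alpha}u_{j-1}$. Changing variables to $(u_1,\dots,u_q)$ contributes a Jacobian $2^{(q-1)/\alpha}\le4^q$.

The chain follows this sequence only if $u_j\le u_j'$ for all $j\ge2$. In that case $u_j'\ge u_{j-1}$ and $L_j\le L_{j-1}+\log2$. Where $\Lambda>0$, Lemma \ref{stable} bounds the density of $Z$ by the decreasing function $35\Lambda'/\Lambda^2$. We may therefore bound the density at $u'_j$ by the value of this function at $u_{j-1}$. Summing over sequences, the probability in (\ref{chain}) is at most
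\[
280^q\int_{L_j\ge b,\ L_j\le L_{j-1}+1}\ \prod_{j=1}^q\frac{dL_j}{L_j^2}.
\]
Substitute $p_j=1/L_j+j/b^2$. On the domain of integration, $0\le p_1\le\dots\le p_q\le1/b+q/b^2$. So the integral is at most $(1/b+q/b^2)^q/q!$, which proves (\ref{chain}).

Since $\tau e^{-b}\ge e^{\nu/4}/\nu^2\ge2\nu\log\nu$, we obtain
\[
\E e^{-\tau M}\le\big(C/(\nu q)\big)^q+\nu^{-2\nu}\le\big(C/(\nu\rho)\big)^q .
\]
The chain can visit fewer than $2^q$ different intervals, so $\E e^{M/(2e)}\le2^{q+1}\le4^q$. Now $k\bar Y$ is the sum of $M$ over the independent chains. By (\ref{chernoff}), the failure probability is at most $\nu^{-2k}+(C/(\nu\rho))^k$, as required.

\emph{Lower bound.} Theorem \ref{abstain} gives $\delta_r(k)\ge\frac13(2\nu)^{-2k}$. It remains to prove $\delta_r(k)\ge(C\nu r)^{-k}$ for $r\le k$. We use pair (a) and construct a distribution of transcripts that is plausible under both inputs.

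Draw $s$, and start from the vector $(1+3\theta)\one+s$. When the scheme presents its $j$th batch $R_j$, let
\[
\mathcal{S}_j=\{R_j^\top\xi:\ \xi\in[-1,1]^D,\ \xi\text{ is orthogonal to all earlier batches}\}.
\]
Choose a uniform point of $\mathcal{S}_j$, and let $\xi_j$ be the admissible vector of least Euclidean norm that produces it. Add $\theta\xi_j/r$ to the current vector, and answer the batch using the updated vector. Earlier answers remain valid. So the final transcript satisfies
\begin{equation}\label{support}
y\in R^\top(\one+s)+\theta(3\mu+\cZ),\qquad R=R(y).
\end{equation}

Given $s$, the transcript has density at most $(r/\theta)^k/\prod_j\vol\mathcal{S}_j$. Let $\cZ_j$ be the image of $[-1,1]^D$ under the first $j$ batches. This symmetric convex body projects onto $\cZ_{j-1}$, and its central fiber is $\mathcal{S}_j$. By the Brunn--Minkowski inequality the central fiber is the largest, so $\vol\cZ_j\le\vol\cZ_{j-1}\vol\mathcal{S}_j$. Hence $\prod_j\vol\mathcal{S}_j\ge\vol\cZ$.

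Fix $y$, and with it $R=R(y)$. Averaging over $s$, the density $Q$ of our transcript satisfies
\[
Q(y)\le r^k\cdot\frac{\Pr_s(\text{(\ref{support}) holds})}{\theta^k\vol\cZ}.
\]
For this fixed $R$, the fraction is the value at $y$ of the continuous density of $R^\top A^0+\theta w$, with $w$ uniform on $3\mu+\cZ$. This is also the density of $R^\top A^1+\theta w$, with $w$ uniform on $2\mu+\cZ$. Lemma \ref{smooth} and Section \ref{dens} give
\[
Q(y)\le(Cr\theta)^k\min\{f^0_{R(y)}(y),\,f^1_{R(y)}(y)\}.
\]
Integrating, $\Pr_0(S)+\Pr_1(S^c)\ge(Cr\theta)^{-k}$. Since $\theta\le2\nu$, the proof is complete. $\Box$

\section{Conclusion}

When $\Delta\ll\epsilon$, a recentered CC estimator has the best failure probability per projection of any one-pass linear sketch, up to a factor $1+O(\nu^{-1}\log\nu)$ per projection and one overall factor of $2$. Bisection over $r$ passes gains a further factor of order $\min\{r,k,\nu\}$ per projection, and no adaptive scheme gains more. We have not determined the sharp constant in Theorem \ref{many}, or the smallest $D$ for which the lower bounds hold.

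\appendix

\section{Proof of Lemma \ref{stable}}\label{appA}

For $0<\varphi<\pi$, the function $u/\sin(u\varphi)$ increases on $(0,1]$. Hence, as observed in \cite{Li09},
\[
(\log g)''=\frac{\alpha^2}{\sin^2\alpha\varphi}-\frac{\Delta^2}{\sin^2\Delta\varphi}
+\frac1\Delta\Big(\frac1{\sin^2\varphi}-\frac{\alpha^2}{\sin^2\alpha\varphi}\Big)>0 .
\]
Also $(\log g)'(0+)=0$ and $\log(g(0+)/\Delta)=\frac\alpha\Delta\log\alpha\in[-1,0]$. So $\Gamma\ge-1$, and the density $\psi$ of $\Gamma$ is nonincreasing on $(0,\infty)$.

Let $T=\sin(\Delta V)/\sin V$. From $\sin V\ge V(\pi-V)/\pi$ we get $T\le\Delta/U$. From $\sin\alpha V\le\sin V+\sin\Delta V$ we get $g(V)\le T(1+T)^{1/\Delta}$. These give the upper bounds on $\Gamma$.

Consequently $\psi(x)\le(2/x)\Pr(\Gamma>x/2)\le8/x^2$ for $x>0$. Finally, $L=\Gamma-\log W$, and the density of $-\log W$ at $u$ is at most $\min\{1,e^{-u}\}$. So $\phi\le1$, and splitting the convolution at $x/2$ gives $\phi(x)\le32/x^2+e^{-x/2}\le35/x^2$. $\Box$

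\section{Proof of Lemma \ref{shift}}\label{appB}

For $\lambda>0$, let $\lambda'$ minimize the strictly convex function $\sum_i[(t+1/\lambda_i)x_i-\log x_i]$ over positive $x\in\lambda+\cV$. The minimum exists, depends smoothly on $\lambda$, and satisfies
\begin{equation}\label{barrier}
R^\top(1/\lambda')=R^\top(1/\lambda)+t\mu .
\end{equation}
On the positive part of a coset of $\cV$, the map $x\mapsto R^\top(1/x)$ has the negative definite derivative $-H(x)$, where $H(x)=\sum_ix_i^{-2}v_iv_i^\top$. So it is injective there. Hence $\lambda\mapsto\lambda'$ is injective, with Jacobian $J=\det H(\lambda)/\det H(\lambda')$.

Let $p_i=\lambda_i/\lambda_i'$ and $d=\sum_i(\lambda_i-\lambda_i')$. Pairing (\ref{barrier}) with $\lambda-\lambda'\in\cV$ gives
\[
\sum_i(p_i+1/p_i-2)=td .
\]
Every term is non-negative. So $d\ge0$, and any $k$ of the $p_i$ sum to at most $2k+td$. By the Cauchy--Binet formula and the AM--GM inequality,
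\[
J^{-1}\le\max_{|B|=k}\prod_{i\in B}p_i^2\le(2+td/k)^{2k}\le(t+2)^{2k}e^{d}.
\]
Thus $e^{-\sum\lambda_i}\le(t+2)^{2k}e^{-\sum\lambda_i'}J$. Multiply by $h$ evaluated at the vector (\ref{barrier}), and integrate over $\lambda$. $\Box$

\section{Proof of Lemma \ref{smooth}}\label{appC}

We will realize the shift $\theta w$ by increasing at most $k$ coordinates of $s$. We first show that an optimal basis leaves room to vary these coordinates. Zero rows of $R$ play no role and are discarded. Write $[\pm v]$ for the segment from $-v$ to $v$, so that $\cZ=\sum_i[\pm v_i]$.

\begin{lemma}\label{room}
Let $w\in R^\top[1,4]^D$ be generic, and let $G$ and $B$ be as in Lemma \ref{lp}. With probability at least $e^{-10k}/6$, we have $z(G,w)\le8k$, and there are numbers $0<\omega_j\le1/G_j$, $j\in B$, such that
\[
\sum_{j\in B}\omega_j[\pm v_j]\subset2\cZ,\qquad \prod_{j\in B}\omega_jG_j\ge C^{-k}.
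\]
\end{lemma}

\noindent\textbf{Proof:}
\emph{Step 1: fixed scales for the costs.} Write $w=R^\top x$ with $x\in[1,4]^D$. From $0\le z(G,w)=\langle a,x\rangle$ we get $z(G,w)\le4N$ and $\|a\|_1\le5N$. By Lemma \ref{lp}, $\E N=k$, so $\Pr(N\le2k)\ge1/2$.

Independently of $G$, draw $\zeta\in\cV$ with density proportional to $e^{-\|\zeta\|_1}$. The numbers $m_i=\E|\zeta_i|$ sum to $k$. Each $\zeta_i$ is symmetric and log-concave, so it obeys the standard moment bound $\E\zeta_i^2\le2m_i^2$. Hence $\zeta$ lies in
$\mathcal{N}=\{u\in\cV:\sum_iu_i^2/m_i\le4k\}$
with probability at least $1/2$, and in $a+\mathcal{N}$ with probability at least $e^{-\|a\|_1}/2$. We can therefore fix a value of $\zeta$ for which the event
\[
\mathcal{E}=\{N\le2k,\ \zeta-a\in\mathcal{N}\}
\]
has probability at least $e^{-10k}/4$ over $G$.

Put $b_i=m_i+|\zeta_i|$. On $\mathcal{E}$, Cauchy--Schwarz gives $\|\zeta-a\|_1\le2k$. Thus $\|\zeta\|_1\le12k$, $\sum_ib_i\le13k$, and $\sum_ia_i^2/b_i\le2\|\zeta\|_1+8k\le32k$. By (\ref{hazard}) and Markov's inequality,
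\begin{equation}\label{large}
\prod_{j\in B}(1+G_j/b_j)\le e^{30k}
\end{equation}
on $\mathcal{E}$, apart from an event of probability at most $e^{-14k}$.

\emph{Step 2: the weights.} Start with $K_0=\cZ$. For $j=1,\dots,D$, define
\begin{gather*}
K_j'=K_{j-1}+[\pm v_j],\qquad \sigma_j=1-\frac{\vol K_{j-1}}{\vol K_j'},\qquad \beta_j=\sigma_j+b_j,\\
\omega_j=\frac1{4\beta_j(1+G_j/\beta_j)^2},\qquad K_j=\{y:\ y+\omega_j[\pm v_j]\subset K_j'\}.
\end{gather*}
The numbers $\sigma_j$ and $\beta_j$ depend only on $G_1,\dots,G_{j-1}$. Adding $[\pm v_j]$ lengthens each chord parallel to $v_j$ by $2|v_j|$. Passing to $K_j$ shortens it by at most $2\omega_j|v_j|$. So, with $d_j=\omega_j\sigma_j\le1/4$,
\[
\vol K_j\ge(1-d_j)\vol K_j'\ge(1-d_j)e^{\sigma_j}\vol K_{j-1}.
\]
All the $K_j$ are therefore symmetric convex bodies, and they contain $0$. By induction, $K_D+\sum_j\omega_j[\pm v_j]\subset2\cZ$. This proves the inclusion in the lemma. It also gives $\prod_j(1-d_j)e^{\sigma_j}\le2^k$.

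Given the past, $\E d_j\le\sigma_j/4$, so $\E(1-d_j)^{-1}\le1+2\E d_j\le e^{\sigma_j/2}$. Hence
\[
\E e^{\sum_j\sigma_j/2}\le2^k\,\E\prod_j\frac{e^{-\sigma_j/2}}{1-d_j}\le2^k .
\]
Also, given the past, $\E\max\{1,\beta_j/G_j\}^{1/2}\le1+\beta_j$. Thus $P=\prod_{j\le D}\max\{1,\beta_j/G_j\}$ satisfies $\E[P^{1/2}e^{-\sum_j\beta_j}]\le1$. By Markov's inequality, $\sum_j\sigma_j\le30k$ and $P\le e^{114k}$, except with probability $2e^{-14k}$. When these bounds and (\ref{large}) hold,
\[
\prod_{j\in B}\frac1{\omega_jG_j}=\prod_{j\in B}4\Big(1+\frac{G_j}{\beta_j}\Big)\Big(1+\frac{\beta_j}{G_j}\Big)\le8^ke^{30k}P\le C^k,
\]
and every factor is at least $1$. The remaining part of $\mathcal{E}$ has probability at least $e^{-10k}/4-3e^{-14k}\ge e^{-10k}/6$. $\Box$

\medskip
We now prove Lemma \ref{smooth}. Let $\mathcal{W}\subset R^\top[1,4]^D$ be the set on which $w$ is uniform. Each pair $(\lambda_i,s_i)$ has density $p(\lambda_i,s_i)=\lambda_ie^{-\lambda_i(1+s_i)}$.

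\emph{Lowering at most $k$ rates.} Almost surely $w$ is generic. Given $w$, draw $G$ independently of $(\lambda,s)$, conditioned on the event of Lemma \ref{room}. Put $\hat\lambda_j=G_j/\theta$ if $j\in B$ and $G_j/\theta\le\lambda_j/2$, and put $\hat\lambda_j=\lambda_j$ otherwise. Then $\hat\lambda\le2G/\theta$ on $B$, so $z(\hat\lambda,\theta w)\le16k$.

Let $c=c(\hat\lambda,\theta w)$ and $T=\{j\in\supp c:\hat\lambda_j\ne\lambda_j\}\subset B$. Let $\tilde\lambda$ equal $\hat\lambda$ on $T$ and $\lambda$ elsewhere. Passing from $\hat\lambda$ to $\tilde\lambda$ only raises costs outside $\supp c$. So almost surely
\begin{equation}\label{constraints}
c=c(\tilde\lambda,\theta w),\qquad T\subset\supp c,\qquad
\langle\tilde\lambda,c\rangle\le16k,\qquad \tilde\lambda_j\le\lambda_j/2\ \ (j\in T).
\end{equation}
Let $\mathcal{U}_T$ be the set of $u\ge0$ supported on $T$ with $R^\top u\in2\theta\cZ$. It contains the box $\prod_{j\in T}[0,\theta\omega_j]$. Therefore
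\begin{equation}\label{insert}
1\le C^k\Big(\prod_{j\in T}\tilde\lambda_j\Big)\int_{\mathcal{U}_T}du ,
\end{equation}
where the integral is $1$ if $T$ is empty.

For each fixed set $T$ of size at most $k$, the conditional density of $G_T/\theta$ given $(w,\lambda,s)$ is at most $6e^{10k}\theta^k$. Sum over the possible values of $T$ and insert (\ref{insert}):
\begin{equation}\label{big}
\E h(R^\top s+\theta w)\le\frac{(C\theta)^k}{\vol\cZ}\sum_T\int h(R^\top(s+c))\prod_ip(\lambda_i,s_i)\prod_{j\in T}\tilde\lambda_j\ du\,d\tilde\lambda_T\,d\lambda\,ds\,dw .
\end{equation}
The domain is given by $w\in\mathcal{W}$, $u\in\mathcal{U}_T$ and (\ref{constraints}).

\emph{Changing variables.} Put $w'=w+R^\top u/\theta$ and $s'=s+c$. The vector $c+u$ has the same support as $c$. By duality it is also optimal, that is, $c+u=c(\tilde\lambda,\theta w')$. Thus $s'=s+c(\tilde\lambda,\theta w')-u$. We first replace $w$ by $w'$, and then replace $(s_{T^c},u)$ by $s'$. Both substitutions are injective and preserve volume.

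By the formula for $p$ and (\ref{constraints}),
\begin{align*}
\prod_ip(\lambda_i,s_i)\prod_{j\in T}\tilde\lambda_j
&=e^{\langle\tilde\lambda,c\rangle}\prod_ip(\tilde\lambda_i,s_i')\prod_{j\in T}\lambda_je^{-(\lambda_j-\tilde\lambda_j)(1+s_j)}\\
&\le e^{16k}\prod_ip(\tilde\lambda_i,s_i')\prod_{j\in T}\lambda_je^{-\lambda_j(1+s_j)/2}.
\end{align*}
Enlarge the domain, keeping only non-negativity of $\lambda_T,s_T,\tilde\lambda,s'$ and the conditions $w'\in\mathcal{W}+2\cZ$ and $T\subset\supp c(\tilde\lambda,\theta w')$. The integral over $(\lambda_T,s_T)$ is $4^{|T|}$. For given $(\tilde\lambda,w')$ there are at most $2^k$ sets $T$. The range of $w'$ has volume $3^k\vol\cZ$. The remaining integral over $(\tilde\lambda,s')$ equals $\E h(R^\top s)$. So (\ref{big}) is at most $(C\theta)^k\,\E h(R^\top s)$. $\Box$

\end{document}
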